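\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\orb}{\mathrm{Orb}}
\newcommand{\stab}{\mathrm{Stab}}
\newcommand{\fix}{\mathrm{Fix}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\diag}{\mathrm{diag}}

\title{Sampling Orbits in Near-Linear Time\\ for Lifted Probabilistic Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

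\begin{document}
\maketitle

\begin{abstract}
A lifted sampler should converge quickly whenever its target distribution has
few orbits. Holtzen, Millstein, and Van den Broeck proved that orbit-jump MCMC
mixes in $N\log(1/\varepsilon)$ transitions on a distribution with $N$ orbits,
assuming that each transition is supplied with an exact sample from the uniform
orbit distribution. We remove this assumption. For every group of permutations
of $n$ Boolean variables and every invariant distribution, we give a Markov
chain that takes one step of the Burnside process per transition and mixes in
$O(N\min\{n\log n,\log^7N\}\log(1/\varepsilon))$ transitions. For every group,
the dependence on $N$ is optimal up to a polylogarithmic factor among samplers
that access the target by evaluating it. In addition we prove that the Burnside
process itself mixes in nearly linear time in $N$, and that orbit-jump MCMC can
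require a superlinear number of Burnside steps however it is tuned.
\end{abstract}

\section{INTRODUCTION}

Inference in a discrete probability model is intractable in general, so any
guarantee has to be stated in terms of some structure of the model. \emph{Lifted
inference} uses symmetry for this purpose. A group of symmetries divides the
assignments into \emph{orbits} on which the probability is constant, and the
number $N$ of orbits can be far smaller than the number of assignments. One
would like a sampler whose cost is governed by $N$, whatever the numerical
parameters of the model may be.

\citet{Holtzen2019} proposed such a sampler, \emph{orbit-jump MCMC}, and proved
that it is within total variation distance $\varepsilon$ of its target after
$N\log(1/\varepsilon)$ transitions. As they point out, this count excludes the
cost of the proposals. Every proposal must come from a uniformly random orbit.
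Their implementation approximates this with a few steps of the \emph{Burnside
process} \citep{Jerrum1993}, which can converge slowly \citep{Goldberg2002}.
The general bounds known for that process involve the order of a stabilizer or
the mean size of an orbit \citep{Chen2006,Feng2025,Feng2026}, and these are
largest when there is a great deal of symmetry. Thus the theorem does not bound
the work needed to draw a sample.

This paper proves a mixing theorem in which all of the work is counted. We
describe \emph{orbit-relay MCMC}, a chain that stores two assignments and makes
one Burnside step, with one call to a graph isomorphism tool, per transition.
Our main result, Theorem~\ref{thm:main}, is that on $n$ Boolean variables it
mixes in
\[
O\big(N\cdot\min\{n\log n,\ \log^7N\}\cdot\log(1/\varepsilon)\big)
\]
transitions. The bound holds for every permutation group, every invariant
distribution, and every initial state, and it allows hard constraints.

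First, we show that although the Burnside process may have a small spectral gap,
the \emph{effective resistance} $R$ between its orbits is always at most
polylogarithmic in $N$. Next, we show that orbit-relay MCMC mixes in
$O(RN\log(1/\varepsilon))$ transitions. Exact proposals correspond to $R=2$, so
this recovers the bound of \citet{Holtzen2019} up to a constant when their
assumption holds. Finally, we prove that a change of algorithm is necessary.
Orbit-jump MCMC with a fixed number of Burnside steps per proposal has no
polynomial bound in $N$, and no choice of that number brings its total cost
below order $N^{1.005}$ in the worst case.

These results have limits. Each transition still needs a stabilizer
computation. Also, no sampler that only evaluates its target can use fewer than
order $N$ evaluations, so our guarantee is comparable to the cost of listing the
orbits. What we establish is that a simple Markov chain, which needs no tuning
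and no knowledge of $N$, comes within a polylogarithmic factor of that limit.

\section{MOTIVATION}
\label{sec:motivation}

Consider the soft pigeonhole model of \citet{Holtzen2019} with $m$ pigeons and
two holes. It has $2m$ variables and is invariant under renaming pigeons and
holes, which leaves $N=\Theta(m^3)$ orbits. The largest stabilizer has order
$2\cdot m!$ and the mean orbit size is $4^m/N$. The general Burnside bounds
mentioned above are therefore at least exponential in $m$. A bound in terms of
$N$ should be close to $m^3$, and ours is.

To see what stands in the way for other groups, suppose that hard constraints
leave only two feasible orbits $a$ and $b$, and that the chain is in $a$.
Orbit-jump MCMC walks for $k$ Burnside steps, almost always lands on an
infeasible assignment, rejects it, and starts again from $a$. If a bottleneck
separates $a$ from $b$, then a successful proposal has to cross the bottleneck
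and also end exactly in $b$. The costs of these two events multiply.

Our sampler keeps the rejected assignment and continues the walk from there. The
relevant quantity is then the time that a single long walk needs to visit $b$.
By the commute time identity \citep{Levin2017}, this is at most $N$ times the
effective resistance between $a$ and $b$. A bottleneck between two large sets of
orbits can make the spectral gap tiny while leaving this resistance small.

Section~\ref{sec:resistance} bounds the resistance by finding a cheap route from
every assignment to the all-false one. Section~\ref{sec:relay} turns that bound
into a sampler for an arbitrary invariant distribution.

\section{BACKGROUND}

Here we fix our terminology and recall the sampler that we improve
on.\footnote{Appendix~\ref{sec:notation} lists the main symbols.}

\subsection{GROUP THEORY}

Let a finite group $\G$ act on a finite set $\Omega$. We write $\orb(x)$ and
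$\stab(x)$ for the orbit and the stabilizer of $x\in\Omega$, so that
$|\orb(x)|\,|\stab(x)|=|\G|$. We write $\fix(g)$ for the set of points of
$\Omega$ fixed by $g\in\G$. The set of orbits is $\Omega/\G$, and we assume that
its size $N$ is at least $2$. A distribution $\Pr$ is \emph{$\G$-invariant} if it
is constant on each orbit.

In the \emph{Boolean setting}, $\G$ is a group of permutations of a set $\X$ of
$n$ variables and $\Omega=\B^{\X}$ is the set of assignments. We identify an
assignment with its set of true variables. Then $x\in\fix(g)$ exactly when $x$
is a union of cycles of $g$. Let $c(g)$ be the number of cycles of $g$ on $\X$,
including those of length one. Assignments of different sizes lie in different
orbits, so $N\ge n+1$. With $H_n=1+\frac12+\dots+\frac1n$, this gives
$H_n\le\log_2(n+1)\le\log_2N$.

For a factor graph, $\G$ is induced by the automorphisms of the associated
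colored graph. Generators of $\stab(x)$ are found by recoloring the variables
according to $x$ and calling a graph isomorphism tool \citep{Holtzen2019}. Given
generators, the order of a permutation group can be computed, and a uniform
element drawn, in polynomial time \citep{Seress2003}.

\subsection{THE BURNSIDE PROCESS \& ORBIT-JUMP MCMC}

A \emph{Burnside step} from $x$ draws $g$ uniformly from $\stab(x)$ and returns a
uniform element of $\fix(g)$. In the Boolean setting, the second draw gives each
cycle of $g$ an independent random truth value. The stationary distribution is
the \emph{uniform orbit distribution} $\Pr_{\Omega/\G}(x)=1/(N|\orb(x)|)$
\citep{Jerrum1993}.

The probability of stepping from $x$ into an orbit $b$ depends only on the orbit
$a$ of $x$. Averaging over $x\in a$ shows that it equals
\begin{equation}
\label{eq:K}
K(a,b)=\frac1{|\G|}\sum_{g:\,\fix(g)\ne\emptyset}
\frac{|a\cap\fix(g)|\,|b\cap\fix(g)|}{|\fix(g)|}.
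\end{equation}
Hence $K$ is symmetric, stochastic, and positive semidefinite. The term for the
identity shows that all of its entries are positive.

Let $\Pr$ be $\G$-invariant and proportional to a function $F$, and put
$w(x)=F(x)|\orb(x)|$. Orbit-jump MCMC proposes some $x'$ and accepts it with
probability $\min\{1,w(x')/w(x)\}$. We write $d_{TV}$ for total variation
distance.

\begin{theorem}[{\citealp[Theorem 5.2]{Holtzen2019}}]
\label{thm:old}
If the proposals are independent exact samples from $\Pr_{\Omega/\G}$, then after
$t$ transitions orbit-jump MCMC is within total variation distance $(1-1/N)^t$
of $\Pr$.
\end{theorem}

The implemented version, Algorithm~2 of that paper, obtains $x'$ by $k$ Burnside
steps from $x$. We call it \emph{$k$-step orbit-jump MCMC}. The experiments
there use $k=7$.

\section{RESISTANCE OF THE BURNSIDE PROCESS}
\label{sec:resistance}

In this section we bound the effective resistance between orbits. We first
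reduce it to the number of cycles of a random stabilizer element, and then bound
that number in terms of $N$.

\begin{definition}
For $f:\Omega/\G\to\mathbb R$ let $D(f)=f^\top(I-K)f$. The \emph{resistance} $R$
is the least number such that
\[
(f(a)-f(b))^2\le R\,D(f)\qquad\text{for all $f$ and all orbits $a,b$.}
\]
\end{definition}

This is the largest effective resistance in the network with conductances
$K(a,b)$. Taking $f=\one_a-\one_b$ shows that $R\ge2$. Equality holds when every
entry of $K$ is $1/N$, which is the case of exact proposals.

We regard $f$ also as an invariant function on $\Omega$. If $h(g)$ is the mean of
$f$ over $\fix(g)$, then Equation~\ref{eq:K} gives
\begin{equation}
\label{eq:D}
D(f)=\frac1{|\G|}\sum_{g\in\G}\ \sum_{x\in\fix(g)}\big(f(x)-h(g)\big)^2 .
\end{equation}

For an abstract action, $R$ is not bounded by any function of $N$. For example,
if $\G$ acts on itself by multiplication and fixes one additional point, then
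$N=2$ and $R=|\G|+1$. The rest of this section concerns the Boolean setting.

\subsection{DELETING CYCLES}

Start from any assignment $x$. Draw $g$ uniformly from $\stab(x)$, draw a uniform
true variable, and set the whole cycle of $g$ through that variable to false.
Repeat until no variable is true. This procedure visits each orbit at most once.
It also chooses long cycles more often than short ones, which prevents too much
probability from arriving at any one pair $(x,g)$. Used as a flow, it gives the
following bound.

\begin{theorem}
\label{thm:descent}
Let $\bar c=\max_x\E[c(g)]$, where $g$ is uniform in $\stab(x)$. Then
\[
R\le 8\,H_n\,\min\{\,n+1,\ \bar c\,(\bar c+1)\,\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:descentproof}.
\end{proof}

\subsection{COUNTING CYCLES}

The bound $R=O(n\log n)$ is already polylogarithmic in $N$ when $N$ is
exponential in $n$. Lifted inference is most useful in the opposite case, where
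$N$ is polynomial in $n$. A group with so few orbits must be able to interchange
many small blocks of variables, and most of this freedom survives in the
stabilizer of any assignment.

\begin{theorem}
\label{thm:cycles}
For every permutation group, $\bar c=O(\log^3N)$. The implied constant is
absolute.
\end{theorem}

The proof is in Appendix~\ref{sec:cyclesproof}. It uses a bound of
\citet{Maroti2002} that rests on the classification of finite simple groups. Our
bounds in terms of $n\log n$ do not depend on it. Combining the two theorems
with $H_n\le\log_2N$ gives
\begin{equation}
\label{eq:R}
R=O\big(\min\{n\log_2(2n),\ \log_2^7N\}\big).
\end{equation}
One consequence is a bound for the Burnside process on its own.

\begin{corollary}
\label{cor:burnside}
For $t\ge RN$ and all orbits $a,b$, we have $|N K^t(a,b)-1|\le e^{-t/(RN)}$. In
particular, for every permutation group and every starting assignment,
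$O(N\log^7N\,\lceil\log_2\varepsilon^{-1}\rceil)$ Burnside steps produce each
orbit with probability $(1\pm\varepsilon)/N$.
\end{corollary}

The proof is in Appendix~\ref{sec:burnsideproof}. Using this corollary to supply
each proposal of orbit-jump MCMC would cost about $N^2$ Burnside steps in total.
The next section saves a factor of $N$.

\section{ORBIT-RELAY MCMC}
\label{sec:relay}

\emph{Orbit-relay MCMC} keeps two assignments, a sample $x$ and an explorer $z$.
In each transition one of the two is chosen to be the sample, with probability
proportional to $w$, and the other takes a Burnside step.
Algorithm~\ref{alg:relay} gives the details. This is replica exchange
\citep{Swendsen1986,Geyer1991} with two replicas, whose targets are $\Pr$ and
$\Pr_{\Omega/\G}$. Line~3 is the within-orbit move of \citet{Niepert2012}.

\begin{algorithm}[t]
\caption{One transition of orbit-relay MCMC}
\label{alg:relay}
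\KwData{A group $\G$, an invariant function $F$, and assignments $x,z$}
Exchange $x$ and $z$ with probability $w(z)/(w(x)+w(z))$, or $1/2$ if
$w(x)=w(z)=0$\;
Replace $z$ by the result of one Burnside step from $z$\;
Replace $x$ by $g\cdot x$, with $g$ uniform in $\G$\;
\end{algorithm}

The product distribution $\Pr\times\Pr_{\Omega/\G}$ is stationary. Indeed, it
gives $(x,z)$ a mass proportional to $w(x)/(|\orb(x)|\,|\orb(z)|)$, so Line~1 is
a Gibbs update, and Lines~2 and~3 each preserve one factor.

A transition evaluates $F$ once and computes one new stabilizer, that of the new
$z$. The stabilizer of $g\cdot x$ is obtained by conjugation, and $w$ is obtained
from the orders of the stabilizers. With the algorithm of \citet{Babai2016}, a
transition therefore takes quasipolynomial time in the size of the factor graph.

\subsection{MIXING TIME OF ORBIT-RELAY MCMC}

Let $P^t$ be the distribution of $x$ after $t$ transitions. The following bound
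holds for any action of a finite group.

\begin{theorem}
\label{thm:relay}
For every $\G$-invariant distribution $\Pr$, every initial pair, and every
$\varepsilon\in(0,1)$,
\[
d_{TV}(P^t,\Pr)\le\varepsilon\qquad\text{whenever}\qquad
t\ge1500\,RN\,\lceil\log_2\varepsilon^{-1}\rceil .
\]
\end{theorem}

The proof is in Appendix~\ref{sec:relayproof}. It uses only that $K$ is
symmetric, stochastic, and positive semidefinite. It therefore also applies when
Line~2 is an exact draw from $\Pr_{\Omega/\G}$, and then gives the bound of
Theorem~\ref{thm:old} up to a constant. We have not optimized that constant. Our
main result follows.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\G$ be any
group of permutations of $n$ Boolean variables, with $N$ orbits on assignments,
and let $\Pr$ be any $\G$-invariant distribution. From every initial pair and for
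every $\varepsilon\in(0,1)$, orbit-relay MCMC satisfies
$d_{TV}(P^t,\Pr)\le\varepsilon$ whenever
\[
t\ \ge\ C\,N\,\min\{n\log_2(2n),\ \log_2^7N\}\,\lceil\log_2\varepsilon^{-1}\rceil .
\]
These $t$ transitions use $t$ Burnside steps in total.
\end{theorem}
\begin{proof}
Substitute Equation~\ref{eq:R} into Theorem~\ref{thm:relay}.
\end{proof}

\subsection{LOWER BOUNDS}

Two simple arguments show how little room there is for improvement. The first is
the usual lower bound for unstructured search.

\begin{proposition}
\label{prop:lower}
(i) Fix any group $\G$. Suppose that an algorithm evaluates $F$ at most $t$ times,
has no other access to it, and samples within distance $1/2$ of $\Pr$ for every
invariant $\Pr$. Then $t\ge N/2-1$.

(ii) Let $n$ be prime, let $\G$ be the cyclic group of rotations of the variables,
and let $\Pr$ be uniform on the two constant assignments. Suppose that a sampler
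starts from nonconstant assignments and creates new ones only by Burnside steps
and by applying elements of $\G$. Then it needs
$\Omega(nN\log\varepsilon^{-1})$ Burnside steps to come within distance
$\varepsilon$ of $\Pr$.
\end{proposition}
\begin{proof}
(i) Let $F$ be the indicator of a uniformly random orbit, and fix the random
choices of the algorithm. If every answer is zero, the algorithm names at most
$t+1$ assignments, including its output. Unless one of these lies in the chosen
orbit, the actual run is the same and its output misses that orbit. So the
output lies in the orbit with probability at most $(t+1)/N$.

(ii) A nonconstant assignment has a trivial stabilizer, so a Burnside step from it
is uniform on $\B^{\X}$. After $t$ steps, no constant assignment has appeared
with probability at least $(1-2^{1-n})^t$. Since $N=(2^n-2)/n+2$, we have
$2^{1-n}\le4/(nN)$, and the claim follows.
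\end{proof}

By (i), the dependence on $N$ in Theorem~\ref{thm:main} is optimal up to a
polylogarithmic factor for every group. By (ii), the bound $Nn\log n$ is within
a factor $\log n$ of the best possible for samplers driven by the Burnside
process. Since $n\ge\log_2N$, at least one factor of $\log N$ is needed as well.

The original algorithm does not satisfy Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:separation}
Let $t$ be the number of transitions that $k$-step orbit-jump MCMC needs to come
within distance $1/4$ of its target from the worst feasible initial state.

(i) For all positive integers $k$ and $A$, there are permutation groups with $N$
arbitrarily large, and invariant targets, for which $t\ge N^A/(4k)$.

(ii) There are permutation groups with $N$ arbitrarily large such that, for every
$k$, some invariant target requires $kt\ge N^{1.005}/16$.
\end{theorem}
\begin{proof}
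See Appendix~\ref{sec:separationproof}.
\end{proof}

\section{RELATED WORK}

\textbf{Lifted sampling}\quad
The closest work is that of \citet{Holtzen2019}, from which we take the problem,
the weight $w$, and the implementation of Burnside steps on factor graphs. They
also give an exact algorithm, which stores one representative per orbit and makes
at most $nN$ isomorphism calls. The chains of \citet{Niepert2012} use symmetry to
move within orbits. \citet{Bandeira2026} bound the spectral gaps of such chains
for several spin models. These bounds depend on the parameters of the model.

\textbf{The Burnside process}\quad
Precise rates are known for particular actions, including the symmetric group on
words \citep{Diaconis2005,Diaconis2025} and Sylow double cosets
\citep{Howes2025}. For those actions they are much better than a general bound
can be. For arbitrary actions, the mixing time is at most of the order of $|\G|$
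\citep{Chen2006}, of the largest stabilizer \citep{Feng2025}, and of $|\Omega|/N$
\citep[Lemma 2.19]{Feng2026}. To our knowledge, Corollary~\ref{cor:burnside} is
the first bound that is polynomial in $N$ for all permutation groups. The second
example in Theorem~\ref{thm:separation} uses coexisting phases, an idea that
\citet{Goldberg2002} used to prove slow convergence.

\textbf{Replica exchange and mixing times}\quad
Existing analyses of replica exchange combine the spectral gap of the hottest
chain with the overlap between neighboring targets \citep{Woodard2009,Lee2023}.
Here the overlap can be $1/N$ and the gap can be polynomially small in $N$, and
our aim is to avoid paying for both. Following the walkers instead of their roles
is the viewpoint of infinite swapping \citep{Dupuis2012}. After a time change our
walkers are independent trap models in the sense of \citet{Bouchaud1992}. Bounding
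resistance by a random path is a standard technique \citep{Levin2017}. The last
step of our analysis uses the stopping rules of \citet{Lovasz1995} and an
averaging argument of \citet{Aldous1982}.

\textbf{Groups with few orbits}\quad
\citet{Babai1994} showed that a permutation group with few orbits on subsets has
a large alternating composition factor. The proof of Theorem~\ref{thm:cycles}
starts from their way of counting orbits along block systems. It also uses the
classical method, going back to Jordan and Bochert, of producing elements of
small support from commutators \citep{Dixon1996}.

\section{CONCLUSION \& FUTURE WORK}

We have shown that every invariant distribution on Boolean assignments can be
sampled with a number of Burnside steps that is nearly linear in the number of
orbits. This removes the assumption of exact proposals from the guarantee for
orbit-jump MCMC. We do not expect the exponent $7$ to be sharp, and we know of no
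permutation group whose resistance exceeds $O(\log N)$. It also remains open
whether a chain with polynomial-time transitions and polynomial memory can
achieve the same mixing bound, and how orbit-relay MCMC performs in practice.

\appendix

\section{Notation}
\label{sec:notation}

\begin{center}
\begin{tabular}{cl}
\toprule
Symbol & Meaning\\
\midrule
$\X$, $n$ & The variables and their number\\
$\G$, $N$ & The group and the number of its orbits on $\Omega$\\
$a,b$ & Orbits\\
$K$ & Transition matrix of the Burnside process on orbits\\
$D(f)$, $R$ & Dirichlet form and resistance of $K$\\
$c(g)$, $\bar c$ & Number of cycles of $g$, and its largest mean over a stabilizer\\
$H_n$ & The $n$th harmonic number\\
$w(x)$ & Unnormalized probability of the orbit of $x$\\
$\one_s$ & Indicator function of $s$\\
$\Alt(k)$ & Alternating group of degree $k$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}

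\subsection{Proof of Theorem~\ref{thm:descent}}
\label{sec:descentproof}

Fix an assignment $Y_0$. While $Y_t\ne\emptyset$, draw $g_t$ uniformly from
$\stab(Y_t)$ and a variable uniformly from $Y_t$. Let $C_t$ be the cycle of $g_t$
through that variable, and put $Y_{t+1}=Y_t\setminus C_t$. Let $\tau$ be the first
time at which $Y_\tau=\emptyset$. Sums over $t$ below run over $0\le t<\tau$.

For $x,y\in\fix(g)$, let $T_g(x,y)=|C|/|x|$ if $y=x\setminus C$ for a cycle
$C\subseteq x$ of $g$, and let $T_g(x,y)=0$ otherwise. The rows of $T_g$ sum to at
most one. Its column sums are
\begin{equation}
\label{eq:kappa}
\kappa(y,g)=\sum_xT_g(x,y)=\sum_{C\cap y=\emptyset}\frac{|C|}{|y|+|C|}
\le\min\Big\{c(g),\ \frac{n-|y|}{|y|+1}\Big\},
\end{equation}
where $C$ ranges over cycles of $g$.

Let $\Phi(x,g,y)\ge0$ be unchanged by the substitution
$(x,g,y)\mapsto(ux,ugu^{-1},uy)$ for every $u\in\G$. Given that $Y_t$ lies in an
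orbit $a$, the conditional mean of $\Phi(Y_t,g_t,Y_{t+1})$ is
\[
\frac1{|\G|}\sum_{x\in a}\ \sum_{g\in\stab(x)}\ \sum_yT_g(x,y)\Phi(x,g,y),
\]
because $|a|\,|\stab(x)|=|\G|$. The sizes $|Y_t|$ strictly decrease, so each orbit
is visited at most once. Therefore
\begin{equation}
\label{eq:once}
\E\sum_t\Phi(Y_t,g_t,Y_{t+1})\le
\frac1{|\G|}\sum_{g\in\G}\ \sum_{x,y\in\fix(g)}T_g(x,y)\Phi(x,g,y).
\end{equation}

Now fix $f$, and put $e(x,g)=f(x)-h(g)$ as in Equation~\ref{eq:D}. Apply
Equation~\ref{eq:once} first with $\Phi=e(x,g)^2$, and then with
$\Phi=e(y,g)^2/\kappa(y,g)$, taking $\Phi=0$ where $\kappa=0$. This gives
\[
\E\sum_te(Y_t,g_t)^2\le D(f),\qquad
\E\sum_t\frac{e(Y_{t+1},g_t)^2}{\kappa(Y_{t+1},g_t)}\le D(f).
\]
Let $\Lambda=\E\sum_t\kappa(Y_{t+1},g_t)$. Telescoping and the Cauchy--Schwarz
inequality yield
\[
|f(Y_0)-f(\emptyset)|
=\Big|\E\sum_t\big(e(Y_t,g_t)-e(Y_{t+1},g_t)\big)\Big|
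\le\big(\sqrt{\E\tau}+\sqrt\Lambda\big)\sqrt{D(f)}.
\]
Comparing two assignments through $\emptyset$, we obtain
$R\le8\max_{Y_0}(\E\tau+\Lambda)$. We bound the right side in two ways.

First, Equation~\ref{eq:kappa} gives $1+\kappa(y,g)\le(n+1)/(|y|+1)$. The sizes
$|Y_{t+1}|$ are distinct elements of $\{0,\dots,n-1\}$, so
$\E\tau+\Lambda\le(n+1)H_n$.

Second, $\E[c(g_t)\mid Y_t]\le\bar c$, so $\Lambda\le\bar c\,\E\tau$. Given $Y_t$
and $g_t$, the mean of $|C_t|/|Y_t|$ is
\[
\sum_{C\subseteq Y_t}\frac{|C|^2}{|Y_t|^2}\ge\frac1{c(g_t)}.
\]
By Jensen's inequality, its mean given $Y_t$ alone is at least $1/\bar c$. On the
other hand $|C_t|/|Y_t|\le H_{|Y_t|}-H_{|Y_{t+1}|}$, with $H_0=0$. Summing over $t$
gives $\E\tau/\bar c\le H_n$. Hence $\E\tau+\Lambda\le\bar c(\bar c+1)H_n$.
\qed

\subsection{Proof of Theorem~\ref{thm:cycles}}
\label{sec:cyclesproof}

Put $L=\log_2N\ge1$. We will place all but $O(L^3)$ variables in arrays whose
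columns can be permuted independently of everything else. We then sort the columns
of each array by the pattern that an assignment has on them, and count the cycles
that meet each class of columns.

We use two published results.
\begin{itemize}
\item A primitive group of degree $k$ that does not contain $\Alt(k)$ has order less
than $50\,k^{\sqrt k}$ \citep[Corollary 1.1]{Maroti2002}. For $k\ge400$ this is less
than $2^{k/2}$.
\item Suppose that a subgroup of a finite direct product of nonabelian simple groups
projects onto every factor. Then the factors can be partitioned so that the subgroup
is a direct product of full diagonal subgroups, one for each part \citep{Scott1980}.
\end{itemize}
We also use two counting facts.
\begin{itemize}
\item[(F1)] A subgroup of index $i$ in $\G$ has at most $iN$ orbits on assignments.
\item[(F2)] If a group permutes $m$ disjoint sets of size $d$, then it has at least
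$\binom{m+d}{d}\ge2^{\min\{m,d\}}$ orbits on the subsets of their union. This is
because the multiset of intersection sizes with the $m$ sets is invariant.
\end{itemize}
By Bertrand's postulate, fix a prime $p>\max\{400,4L\}$ with $p=O(L)$.

\paragraph{Step 1: block systems.}
For each orbit $\Delta$ of $\G$ on variables, let $2^{\ell_\Delta}$ be the number of
orbits of $\G$ on subsets of $\Delta$. Then $\ell_\Delta\ge1$ and
$\sum_\Delta\ell_\Delta\le L$. Fix a maximal chain of $\G$-invariant partitions of
$\Delta$, from $\{\Delta\}$ down to the singletons. Its blocks are the nodes of a
tree whose levels are the partitions. By maximality, the setwise stabilizer of an
internal node acts primitively on its children. By (F2), each level either has at
most $\ell_\Delta$ nodes or consists of nodes of size at most $\ell_\Delta$.

Call a node \emph{wide} if it has at least $p$ children. If one node of a level is
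wide, then all are, by transitivity. The children of a wide node have size at most
$\ell_\Delta<p$, so each tree has at most one wide level. A wide node has size greater
than $\ell_\Delta$, so that level has at most $\ell_\Delta$ nodes. Thus there are at
most $L$ wide nodes in total.

Let a wide node have $k$ children. Its stabilizer has index at most $n\le N$, so by
(F1) it has at most $2^{2L}$ orbits on sets of children. The primitive group that it
induces on the children therefore has order at least $2^{k-2L}\ge2^{k/2}$. By
Mar\'oti's bound, this group contains $\Alt(k)$.

Next suppose that every node in the tree of $\Delta$ has fewer than $2p$ children.
Consider the lowest level with at most $\ell_\Delta$ nodes. Either it consists of
singletons, or the level below it has fewer than $2p\ell_\Delta$ nodes, each of size
at most $\ell_\Delta$. In both cases $|\Delta|\le2p\ell_\Delta^2$. We call the
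variables in such orbits \emph{exceptional}. There are at most $2pL^2$ of them.

\paragraph{Step 2: arrays.}
A \emph{$p$-element} is an element whose order is a power of $p$. Let $\mathcal P$ be
the normal subgroup of $\G$ generated by all $p$-elements. A $p$-element that permutes
fewer than $p$ objects fixes each of them. Hence $\mathcal P$ stabilizes every wide
node. Working down from the root, we also see that $\mathcal P$ fixes every variable
in a tree with no wide level.

Under a surjective homomorphism of finite groups, an element of order $p$ has a
preimage that is a $p$-element. Since the $p$-cycles generate $\Alt(k)$ for $k\ge p$,
and $p$-elements induce even permutations, $\mathcal P$ induces exactly $\Alt(k)$ on
the $k$ children of each wide node.

Apply Scott's result to the action of $\mathcal P$ on the children of all wide nodes.
For $k>6$, every automorphism of $\Alt(k)$ is conjugation by a permutation of the $k$
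points. So the wide nodes fall into parts, and within a part their children can be
matched up in such a way that $\mathcal P$ permutes them identically. Call the union of
the nodes in a part an \emph{array}, and the union of a class of matched children a
\emph{column}. If the arrays have $k_1,\dots,k_r$ columns, then $r\le L$, and
$\mathcal P$ induces the full product $\Alt(k_1)\times\dots\times\Alt(k_r)$ on columns.

Two children lie in the same column exactly when they have the same stabilizer in
$\mathcal P$. Since $\mathcal P$ is normal, $\G$ permutes the columns, and it permutes
the arrays. The columns of array $i$ have a common size $d_i$. Each has at least
$k_i>L$ disjoint images under $\G$, so (F2) gives $d_i\le L$.

The subgroup that stabilizes every array has index at most $r!\le L^L$. Counting
multisets of intersection sizes in each array separately, it has at least
$\prod_i\binom{k_i+d_i}{d_i}\ge2^{\sum_id_i}$ orbits on assignments. By (F1),
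\begin{equation}
\label{eq:width}
\sum_id_i\le L\log_2(2L).
\end{equation}
Every variable that is not exceptional lies in an array with at least $2p$ columns.
In Steps 3 to 5 we fix such an array and write $d$ for its column size.

\paragraph{Step 3: rotating three columns.}
We claim that for any distinct columns $A,B,C$ of the array, $\G$ contains an element
\begin{equation}
\label{eq:rotation}
\prod_{u=1}^d(\alpha_u\ \beta_u\ \gamma_u),
\end{equation}
where the $\alpha_u$, $\beta_u$, and $\gamma_u$ enumerate $A$, $B$, and $C$.

Every $p$-cycle on the columns of the array is induced by a $p$-element of $\mathcal P$
that stabilizes all other columns of all arrays. Those columns have size less than $p$,
so this element fixes them pointwise. It also fixes the variables outside the arrays.
Thus it moves only the variables in the $p$ chosen columns.

Choose two such elements $g,g'$ whose sets of $p$ columns meet only in $A$, with $gA=B$
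and $g'A=C$. Let $\iota=\prod_{\alpha\in A}(\alpha\ \ g\alpha)$. Then $\iota$ and $g$
agree on every variable moved by $g'$, so $gg'g^{-1}=\iota g'\iota^{-1}$. Since $g'$
fixes $B$ pointwise,
\[
gg'g^{-1}g'^{-1}=\iota\cdot g'\iota g'^{-1}
=\prod_{\alpha\in A}(\alpha\ \ g\alpha)(g'\alpha\ \ g\alpha)
=\prod_{\alpha\in A}(\alpha\ \ g\alpha\ \ g'\alpha).
\]
This proves the claim.

\paragraph{Step 4: classes of columns.}
Fix an assignment $x$ and two columns $A,B$ of the array. Let $\G^*$ be the subgroup of
$\G$ that fixes $A\cup B$ pointwise. It stabilizes the array. Since $\G$ maps columns
to columns, its index is at most $(n\cdot d!)^2$. Call two of the remaining columns
$C,C'$ of the array \emph{equivalent} if some $g\in\G^*$ satisfies $gC=C'$ and
$g(x\cap C)=x\cap C'$. Let the equivalence classes have sizes $s_1,\dots,s_m$.

By Step 3, $\G^*$ is transitive on the remaining columns. So the columns disjoint from
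$x$ form at most one class, of size at most $n$. For each other class $j$, choose a
number $q_j\in\{0,\dots,s_j\}$ and select $q_j$ of its columns. Form the assignment that
agrees with $x$ on the selected columns and is false everywhere else. An element of
$\G^*$ that maps one such assignment to another maps each selected column to a selected
column of the same class. Hence different vectors $(q_j)$ give different
$\G^*$-orbits. By (F1),
\[
\prod_{j=1}^m(s_j+1)\le(n+1)(n\cdot d!)^2N .
\]
Using $n+1\le N$ and $d\le L$, we obtain
\begin{equation}
\label{eq:classes}
\sum_{j=1}^m\log_2(s_j+1)\le4L+2d\log_2d\le4L\log_2(2L).
\end{equation}

Now consider one class $C_1,\dots,C_s$. Choose $g_j\in\G^*$ mapping $C_1$ to $C_j$ and
$x\cap C_1$ to $x\cap C_j$. Take the element in Equation~\ref{eq:rotation} for the
columns $A,B,C_1$. Its conjugate by $g_j$ is
$\prod_u(\alpha_u\ \ \beta_u\ \ g_j\gamma_u)$.

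The 3-cycles $(1\ 2\ j)$ generate the alternating group. So these conjugates generate a
copy of $\Alt(s+2)$ that acts in the same way on each of the $d$ rows
\[
(\alpha_u,\ \beta_u,\ g_1\gamma_u,\ \dots,\ g_s\gamma_u)
\]
and fixes all other variables. Let $\mathcal M\cong\Alt(s)$ be its subgroup fixing $A$
and $B$. For each $u$, the variables $g_1\gamma_u,\dots,g_s\gamma_u$ have the same
value in $x$. Therefore $\mathcal M\le\stab(x)$.

\paragraph{Step 5: cycles that meet a class.}
Let $g$ be any permutation of $\X$ and let $\sigma$ be uniform in $\mathcal M$. We claim
that the expected number of cycles of $g\sigma$ that meet $C_1\cup\dots\cup C_s$ is at
most $d(H_s+1)$.

Reveal the columns $\sigma C_1,\dots,\sigma C_s$ in order. Before the $j$th is revealed,
the arc $\xi\to g\sigma(\xi)$ is known for every variable $\xi$ outside
$C_j\cup\dots\cup C_s$. The known arcs divide $\X$ into cycles and paths, where a single
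variable may be a path. Exactly $d$ of the paths end in $C_j$.

The arcs added at step $j$ lead from $C_j$ to $g\sigma C_j$. So each cycle completed at
this step contains one of these $d$ paths that starts in $g\sigma C_j$, and different
cycles contain different paths. For $j\le s-2$, the column $\sigma C_j$ is conditionally
uniform among the $s-j+1$ unused columns. The expected number of cycles completed is
then at most $d/(s-j+1)$. Each of the at most two remaining steps completes at most $d$
cycles. Every cycle that meets the class is completed at some step, so summing proves
the claim.

If $g$ is uniform in $\stab(x)$ and independent of $\sigma$, then $g\sigma$ is uniform
in $\stab(x)$. Thus a uniform element of $\stab(x)$ has on average at most
$d(H_s+1)\le2d\log_2(s+1)$ cycles that meet the class. At most $2d$ cycles meet
$A\cup B$. By Equation~\ref{eq:classes}, the expected number of cycles that meet the
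array is at most $10\,dL\log_2(2L)$.

\paragraph{Conclusion.}
Sum over the arrays with at least $2p$ columns, using Equation~\ref{eq:width}, and add
one cycle for each exceptional variable. This gives
\[
\bar c\le10L^2\log_2^2(2L)+2pL^2=O(L^3).
\]
\qed

\subsection{Proof of Theorem~\ref{thm:relay}}
\label{sec:relayproof}

Let $\pi(a)=\Pr(a)$ be the target probability of the orbit $a$. We may assume that $\pi$
is positive. Indeed, if we add $\eta>0$ to every value of $w$, then as $\eta\to0$ both
the target and the transition probabilities of Algorithm~\ref{alg:relay} converge to the
original ones. The claimed bound does not depend on $\eta$, so for each $t$ it passes to
the limit.

We first show that the resistance controls a single walker in continuous time, uniformly
in $\pi$. We then use two independent such walkers to solve a Poisson equation for the
pair of assignments. A general lemma converts that solution into a mixing bound.

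Put $W=\diag(\pi)$. Since $I-K$ is symmetric, there is an orthonormal basis
$\psi_0=1,\psi_1,\dots,\psi_{N-1}$ of $L^2(\pi)$ with $(I-K)\psi_i=\theta_iW\psi_i$. Here
$\theta_0=0$, and $\theta_i>0$ for $i\ge1$.

\begin{lemma}
\label{lem:eigen}
For all orbits $a,b$, we have $\sum_{i\ge1}|\psi_i(a)\psi_i(b)|/\theta_i\le R$.
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality it suffices to take $b=a$. Let $S$ be the sum, and let
$f=\sum_{i\ge1}\psi_i(a)\psi_i/\theta_i$. Then $f(a)=D(f)=S$. Since $f$ has mean zero
under $\pi$, some orbit $a'$ has $f(a')\le0$. Hence
$S^2\le(f(a)-f(a'))^2\le RS$.
\end{proof}

The next lemma is a version of an argument of \citet{Aldous1982}, applied to a stopping
rule of \citet{Lovasz1995}. We include a proof.

\begin{lemma}
\label{lem:stop}
Let $Q$ be a transition matrix on a finite set that is reversible with respect to a
positive distribution $\Pi$ and positive semidefinite on $L^2(\Pi)$. Fix a state $s$ and
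a positive integer $M$. Suppose that a function $v\ge0$ satisfies
\[
(I-Q)v=\one_s/\Pi(s)-1\qquad\text{and}\qquad\E_\Pi v\le M.
\]
Then $d_{TV}(Q^{144M}(s,\cdot),\Pi)\le1/4$.
\end{lemma}
\begin{proof}
We describe measures by their densities with respect to $\Pi$. By reversibility, one step
of the chain maps a density $\mu$ to $Q\mu$.

Start the chain at $s$, and at each visit to a state $y$ stop with probability
$1/(1+v(y))$. Let $T$ be the stopping time. Let $\mu_j$ and $\nu_j$ be the densities of
the state at time $j$ on the events $T\ge j$ and $T=j$. Then
\[
\mu_0=\one_s/\Pi(s),\qquad\nu_j=\mu_j/(1+v),\qquad\mu_{j+1}=Q(\mu_j-\nu_j).
\]
The sum $\sum_j\mu_j$ is a fixed point of the map
$\mu\mapsto\mu_0+Q\big(\frac{v}{1+v}\mu\big)$, which is a strict contraction of
$L^1(\Pi)$. By hypothesis, $1+v$ is also a fixed point. So $\sum_j\mu_j=1+v$, which gives
$\sum_j\nu_j=1$ and $\E T=\E_\Pi v\le M$.

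Put $\ell=16M$, $m=8\ell$, and
\[
\nu=\sum_{j\le\ell}\nu_j,\qquad\varphi=\sum_{j\le\ell}Q^{\ell-j}\nu_j .
\]
Both functions have mean $\rho$, the probability that $T\le\ell$, and $\rho\ge15/16$. Also
$\nu\le1$ and $\varphi\le Q^\ell\mu_0$. By positive semidefiniteness,
$\langle\varphi,Q^i\varphi\rangle$ is nonincreasing in $i$. Therefore
\begin{align*}
2m\,\|Q^m\varphi\|^2
&\le\sum_{i=1}^{2m}\langle\varphi,Q^i\varphi\rangle
=\sum_{j,j'\le\ell}\ \sum_{i=1}^{2m}\langle\nu_j,Q^{2\ell-j-j'+i}\nu_{j'}\rangle\\
&\le\sum_{i=1}^{2\ell+2m}\langle\nu,Q^i\nu\rangle\le(2\ell+2m)\rho .
\end{align*}
The second inequality holds because all terms are nonnegative.

Thus $\chi=Q^m\varphi$ has mean $\rho$ and satisfies
$\E_\Pi(1-\chi)^2\le1-\rho+1/8\le3/16$. Since $Q^{\ell+m}\mu_0\ge\chi$, the distance at
time $\ell+m=144M$ is at most
\[
\E_\Pi\max\{1-\chi,0\}=\tfrac12\big(\E_\Pi|1-\chi|+1-\rho\big)
\le\tfrac12\Big(\sqrt{3/16}+1/16\Big)<\tfrac14 .\qedhere
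\]
\end{proof}

\paragraph{The pair of walkers.}
Label the two initial assignments as walkers 1 and 2, and let the labels follow them
through exchanges. Their orbits $(a,b)$ form a Markov chain $Q$. With probability
$\pi(a)/(\pi(a)+\pi(b))$, the first walker is held as the sample and the second moves by
$K$. Otherwise the roles are reversed. Define
\[
\Pi(a,b)=\frac{\pi(a)+\pi(b)}{2N}.
\]
Then $2N\,\diag(\Pi)\,Q=W\otimes K+K\otimes W$. This matrix is symmetric and positive
semidefinite, so $Q$ is reversible with respect to $\Pi$ and positive semidefinite on
$L^2(\Pi)$. Moreover
\begin{equation}
\label{eq:L}
\mathcal L:=2N\,\diag(\Pi)(I-Q)=W\otimes(I-K)+(I-K)\otimes W .
\end{equation}

If $(a,b)$ has distribution $\Pi$, then the orbit of the walker held in the next
transition has distribution $\pi$. Line~3 makes the sample uniform within that orbit.
Hence, for $t\ge1$ and an initial pair of orbits $s$,
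\begin{equation}
\label{eq:reduce}
d_{TV}(P^t,\Pr)\le d_{TV}(Q^{t-1}(s,\cdot),\Pi).
\end{equation}

\paragraph{Solving the Poisson equation.}
For $\tau\ge0$ let
\[
q_\tau(a,a')=\sum_{i\ge0}e^{-\theta_i\tau}\psi_i(a)\psi_i(a').
\]
This is the transition density, with respect to $\pi$, of the continuous-time chain with
generator $-W^{-1}(I-K)$. So $q_\tau$ is symmetric and nonnegative,
$\sum_a\pi(a)q_\tau(a,a')=1$, and $q_0(a,\cdot)=\one_a/\pi(a)$. By
Lemma~\ref{lem:eigen},
\begin{equation}
\label{eq:integral}
\int_0^\infty|q_\tau(a,a')-1|\,d\tau\le R\qquad\text{for all $a,a'$.}
\end{equation}
For $s=(a,b)$ and $s'=(a',b')$, define
\[
\Gamma_s(s')=\int_0^\infty\big(q_\tau(a,a')\,q_\tau(b,b')-1\big)\,d\tau,
\qquad\bar\Gamma=\sum_s\Pi(s)\Gamma_s .
\]
We need three properties of these functions.

First, $(I-K)q_\tau(a,\cdot)=-W\partial_\tau q_\tau(a,\cdot)$. By Equation~\ref{eq:L} and
the product rule,
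\[
\mathcal L\big(q_\tau(a,\cdot)\otimes q_\tau(b,\cdot)\big)
=-(W\otimes W)\,\partial_\tau\big(q_\tau(a,\cdot)\otimes q_\tau(b,\cdot)\big).
\]
The matrix $\mathcal L$ annihilates constants, so integrating gives
$\mathcal L\Gamma_s=\one_s-\pi\otimes\pi$. Averaging over $s$ gives
$\mathcal L\bar\Gamma=\Pi-\pi\otimes\pi$.

Second, $1-\alpha\beta\le|1-\alpha|+|1-\beta|$ for all $\alpha,\beta\ge0$. With
Equation~\ref{eq:integral}, this shows that $\Gamma_s\ge-2R$.

Third, the form of $\Pi$ and the identity $\sum_a\pi(a)q_\tau(a,a')=1$ give
\[
\bar\Gamma(a',b')=\frac1{2N}\int_0^\infty
\Big(\sum_a\big(q_\tau(a,a')-1\big)+\sum_b\big(q_\tau(b,b')-1\big)\Big)d\tau .
\]
Hence $|\bar\Gamma|\le R$. By symmetry, $\E_\Pi\Gamma_s=\bar\Gamma(s)$.

Now put $v=2N(\Gamma_s-\bar\Gamma+3R)$. The three properties show that
\[
(I-Q)v=\one_s/\Pi(s)-1,\qquad v\ge0,\qquad\E_\Pi v\le10RN .
\]

\paragraph{Conclusion.}
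Apply Lemma~\ref{lem:stop} with $M=\lceil10RN\rceil$. After $t_1=144M$ steps, $Q$ is
within distance $1/4$ of $\Pi$ from every initial state. By submultiplicativity
\citep[Chapter 4]{Levin2017}, it is within distance $2^{-j}$ after $jt_1$ or more steps.
Since $RN\ge4$, we have $t_1+1\le1500RN$. Take $j=\lceil\log_2\varepsilon^{-1}\rceil$ and
use Equation~\ref{eq:reduce}.
\qed

\subsection{Proof of Corollary~\ref{cor:burnside}}
\label{sec:burnsideproof}

Take $\pi$ uniform in Lemma~\ref{lem:eigen}. Then $\psi_i$ is an eigenvector of $K$ with
eigenvalue $1-\theta_i/N\ge0$. Averaging the case $b=a$ of the lemma over $a$ gives
$\sum_{i\ge1}1/\theta_i\le R$, so $\theta_i\ge1/R$ for $i\ge1$. When $t\ge RN$, the
function $\theta e^{-\theta t/N}$ is decreasing for $\theta\ge1/R$. Therefore
\[
|NK^t(a,b)-1|\le\sum_{i\ge1}\frac{|\psi_i(a)\psi_i(b)|}{\theta_i}\,
\theta_ie^{-\theta_it/N}\le R\cdot\frac1R\,e^{-t/(RN)} .
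\]
The second statement follows from Equation~\ref{eq:R}.
\qed

\subsection{Proof of Theorem~\ref{thm:separation}}
\label{sec:separationproof}

In both parts the target gives mass $1/2$ to each of two orbits $a$ and $b$, and the chain
starts in $a$. Proposals outside these two orbits are rejected. So the chain is in $b$
after $t$ transitions with probability at most $tK^k(a,b)$, and distance $1/4$ requires
\begin{equation}
\label{eq:two}
t\ge\frac1{4K^k(a,b)} .
\end{equation}

\paragraph{Part (i).}
Arrange $m^2$ variables in $m$ rows of length $m$. Let $\G$ consist of all permutations
that map rows to rows. An orbit is determined by the multiset of row sums, so
$N=\binom{2m}{m}\le4^m$. Let $a$ be the orbit of the all-false assignment, and let $b$ be
the orbit with row sums $1,2,\dots,m$.

Suppose that $x$ has $r$ distinct row sums, with multiplicities $m_1,\dots,m_r$. A uniform
element of $\stab(x)$ induces independent uniform permutations of these $r$ sets of rows.
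Let $J$ be the total number of cycles that it has on rows. The assignment produced by the
Burnside step has at most $J$ distinct row sums. For a positive integer $\lambda$ with
$r\le m/\lambda$, the generating function for the cycles of a uniform permutation gives
\[
\E\lambda^J=\prod_{i=1}^r\binom{m_i+\lambda-1}{m_i}\le2^{m+r\lambda}\le4^m .
\]

Define $\lambda_k=2$ and $\lambda_{j-1}=4^{(A+1)\lambda_j}$, and take any $m\ge\lambda_0$.
Let $r_j$ be the number of distinct row sums after $j$ Burnside steps from $a$, so that
$r_0=1\le m/\lambda_0$. If $r_{j-1}\le m/\lambda_{j-1}$, then by Markov's inequality the
conditional probability that $r_j>m/\lambda_j$ is at most
\[
4^m\lambda_{j-1}^{-m/\lambda_j}=4^{-Am}.
\]
Reaching $b$ at step $k$ requires $r_k=m>m/\lambda_k$. Hence
$K^k(a,b)\le k4^{-Am}\le kN^{-A}$, and Equation~\ref{eq:two} gives the claim.

\paragraph{Part (ii).}
Let $m\ge300$ be a multiple of $100$, and arrange $2m$ variables in $m$ pairs. A vector in
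$\mathbb F_2^m$ acts by exchanging the two variables of each pair in its support. Let $\G$
be the kernel of a binary matrix with $0.58m$ rows and $m$ columns, so that
$|\G|\ge2^{0.42m}$. The sum within each pair is invariant, so $3^m\le N\le4^m$.

Call an assignment, and its orbit, \emph{rigid} if its stabilizer is trivial. There are at
most $4^m/|\G|\le2^{1.58m}\le3^m/2$ rigid orbits. Thus at least $N/2$ orbits are not rigid.

For a uniform assignment, the set $S$ of pairs whose two values agree is a uniform subset
of the $m$ pairs. The assignment fails to be rigid exactly when $\G$ contains a nonzero
vector supported in $S$. Choose the matrix uniformly at random. Each nonzero vector then
lies in $\G$ with probability $2^{-0.58m}$. By Hoeffding's inequality, $|S|>0.56m$ with
probability at most $e^{-0.0072m}$. So the assignment fails to be rigid with probability
at most
\[
e^{-0.0072m}+2^{0.56m-0.58m}\le\delta:=2^{1-m/100}.
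\]
Fix a matrix for which this bound holds. Since $\delta<1$, there is a rigid orbit $a$.

A Burnside step from a rigid assignment returns a uniform assignment. Hence $k$ steps from
$a$ end in an orbit that is not rigid with probability at most $k\delta$. Some such orbit
$b$ therefore has $K^k(a,b)\le2k\delta/N$. By Equation~\ref{eq:two} and $N\le4^m$,
\[
kt\ge\frac N{8\delta}=\frac{N\,2^{m/100}}{16}\ge\frac{N^{1.005}}{16}.
\]
\qed

\end{document}
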